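\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}

\def\d{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\EE{\mathrm{E}}
\def\TT{\mathrm{T}}
\def\pr{\mathrm{pr}}
\def\LL{\mathcal{L}}
\def\XX{\mathcal{X}}
\def\ww{\mathbf{w}}
\def\xx{\mathbf{x}}
\def\VV{\mathbf{V}}
\def\WW{\mathbf{W}}
\def\Ssigma{\boldsymbol{\Sigma}}

\newtheorem{prop}{Proposition}

\begin{document}

\begin{center}{\LARGE\bf Ergodic Factor Copula Models for Spatial Data}\end{center}
\centerline{Claude. Autonomous unpublished manuscript}

\begin{center}{\large\bf Abstract}\end{center}

Adding a common factor to a Gaussian random field can produce tail dependence while keeping the likelihood a low-dimensional integral, but the usual models of this kind are not ergodic. We show that a common factor need not destroy ergodicity. In the plane, we use a six-dimensional factor, a random lattice, with a nonlinear loading. If the Gaussian field is stationary, isotropic and continuous, and its correlation vanishes at infinity, the resulting field is stationary, isotropic, continuous and mixing. Any two stationary isotropic max-stable processes that are continuous in probability occur as the upper and lower tail limits of one such model, at all finite sets of locations simultaneously. For any number of locations, the joint density is a six-dimensional integral. An explicit quadrature rule evaluates it with a number of nodes that is polynomial in the number of locations, the size of the domain, the size of the data, the norm of the inverse correlation matrix and the inverse relative error. Mixing is meant in the sense of ergodic theory. Under mild conditions, we prove that no non-Gaussian location mixture with such a quadrature rule is strongly mixing.

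\medskip\noindent
{\bf Some key words:} common factor; copula; ergodicity; max-stable process; random lattice; tail dependence.

\smallskip\noindent
{\bf Short title}: Ergodic Factor Copula Models

\section{Introduction}

A model for spatial data on a large domain has to meet several demands. Nearby locations may be extreme together, and differently so in the two tails. Distant locations should be nearly independent. The joint density should be computable at many locations. Gaussian fields fail the first demand. Max-stable fields can describe joint extremes, but their densities are sums over all partitions of the locations (Castruccio et al., 2016).

Krupskii, Huser and Genton (2018) introduced the copula of the process
\begin{equation}\label{khg}
W(s)=Z(s)+V_0,
\end{equation}
where $Z$ is a Gaussian field and $V_0$ is an independent random variable. Its density is a one-dimensional integral, and an exponential factor leads to a Brown--Resnick limit with bounded variogram. As those authors point out, the process is not ergodic, so they use it for replicated data on small domains. Gaussian scale and location-scale mixtures share this feature (Huser et al., 2017; Dell'Oro et al., 2026). Huser et al. (2024) list it among the main limitations of such constructions.

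The usual remedy is to replace the common factor by many local ones. Morris et al. (2017) attach factors to the cells of a random partition. Hazra et al. (2021) attach them to fixed basis functions, at the cost of exact stationarity. In both cases the number of latent variables must grow with the domain, and inference relies on Markov chain Monte Carlo. The Cauchy convolution processes of Krupskii and Huser (2022) are stationary and can be independent at long range, but their likelihood is intractable.

We keep a single finite-dimensional factor and change the way it acts. Our model is
\begin{equation}\label{model}
W(s)=Z(s)+V(s),\qquad V(s)=v(H_{s/r}\LL),\qquad s\in\mathbb{R}^2,
\end{equation}
where $\LL$ is a random lattice described by six real parameters, $H_s$ is a shear, $r>0$ is a range parameter and $v$ is a deterministic function, which we call the loading. For loadings that satisfy a symmetry condition and two growth conditions, we prove that the model is mixing whenever the correlation of $Z$ vanishes at infinity. We also prove that its density can be evaluated to a given relative error with polynomially many quadrature nodes. Our main result is that this class places essentially no restriction on the tails. Any two stationary isotropic max-stable fields that are continuous in probability arise as the upper and lower limits, and the central part of the copula can be prescribed separately, up to a small error.

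The difficulty lies in the regularity of the loading. Any measurable random field can be written as a function of one uniform variable, but such a representation is useless for numerical integration. We need a factor for which $V(s)$ decorrelates as $s$ grows, while its sensitivity to the factor grows only polynomially. Shears of lattices have both properties.

The tools come from the geometry of numbers. We use the mean value formula of Siegel (1945) and the mixing theorem of Howe and Moore (1979). The shortest vector of a moving lattice has been studied by Sullivan (1982) and Kleinbock and Margulis (1999). The closest work is that of Kirsebom and Mallahi-Karai (2022), Marklof and Pollicott (2024) and Marklof et al. (2025), who obtain limit laws for its extremes along long shear orbits. Our concern is instead the joint tails at fixed locations and the likelihood. We also borrow two classical ideas: approximating max-stable processes by moving maxima (Deheuvels, 1983), and copying a target process onto large tiles of a dynamical system (Ornstein and Weiss, 1987).

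Section \ref{sec-model} defines the model and gives its ergodic and tail properties, with examples. Section \ref{sec-lik} treats the likelihood and interpolation, and shows that mixing cannot be strengthened to strong mixing. Section \ref{sec-disc} discusses limitations. The proofs are in the Appendix.

\section{The Lattice Factor Model for Spatial Data}\label{sec-model}

\subsection{Model and ergodic properties}

We identify the plane with $\mathbb{C}$. Isotropy means invariance in law under rotations and reflections. In (\ref{model}), $Z$ is a stationary isotropic Gaussian field with continuous paths, mean zero, unit variance and correlation function $\rho$, and it is independent of $\LL$.

Let $\mathbb{Z}[\ii]$ be the Gaussian integers and $G=\mathrm{SL}_2(\mathbb{C})$. A \emph{lattice} is a set $\Lambda=g\,\mathbb{Z}[\ii]^2\subset\mathbb{C}^2$ with $g\in G$. A vector of $\Lambda$ is \emph{primitive} if it belongs to a $\mathbb{Z}[\ii]$-basis. Let $m$ be the Euclidean length of a shortest nonzero vector. Minkowski's theorem gives $m\le2^{1/2}$. If two primitive vectors $a,a'$ do not differ by a unit $\pm1,\pm\ii$, their determinant is a nonzero Gaussian integer, so
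\begin{equation}\label{unique}
|a|\,|a'|\ge1.
\end{equation}
Hence, up to units, at most one primitive vector is shorter than $1$.

To separate the two tails, we give the primitive vectors signs. The quotient $\Lambda/(1+\ii)\Lambda$ is a plane over the field with two elements. Thus $\Lambda$ has three $\mathbb{Z}[\ii]$-submodules of index two, and each primitive vector lies in exactly one of them. A \emph{signed lattice} is a pair $\LL=(\Lambda,\Lambda^-)$, where $\Lambda^-$ is one of the three. A primitive vector has sign $-1$ if it lies in $\Lambda^-$, and $+1$ otherwise. When $m<1$, we write $\sigma$ for the sign of the shortest vector.

The group $G$ acts transitively on the set $\XX$ of signed lattices, with a stabilizer of index three in $\mathrm{SL}_2(\mathbb{Z}[\ii])$. The latter group has finite covolume (Elstrodt et al., 1998, Ch.~7). Therefore $\XX$ is a six-dimensional manifold with a unique $G$-invariant probability measure. This measure is the law of our common factor. It is written in coordinates in Section \ref{sec-lik}. The shear in (\ref{model}) is
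$$
H_s(x,y)=(x-sy,\;y),\qquad s\in\mathbb{C}.
$$

For $v:\XX\to\mathbb{R}$, put $|\nabla v|(\LL)=\limsup_{g\to I}|v(g\LL)-v(\LL)|/\|g-I\|$, where $\|\cdot\|$ is the operator norm. We call $v$ \emph{admissible} if it is locally Lipschitz, if it is invariant under complex conjugation and under the matrices $\mathrm{diag}(e^{\ii\alpha},e^{-\ii\alpha})$, $\alpha\in\mathbb{R}$, and if there are constants $C_0,b\ge1$ with
\begin{equation}\label{adm}
|v|\le C_0\,m^{-b},\qquad |\nabla v|\le C_0(1+|v|)^b .
\end{equation}

\begin{prop}\label{prop-mix}\rm
Let $v$ be admissible and let $\rho(h)\to0$ as $|h|\to\infty$. Then the field $W$ in (\ref{model}) is stationary and isotropic and has continuous paths. It is mixing: for all measurable sets of paths $A$ and $A'$,
$$
\pr\{W\in A,\ W(\cdot+h)\in A'\}\to\pr(W\in A)\,\pr(W\in A'),\qquad|h|\to\infty .
$$
\end{prop}

\emph{Remark 1}. By the ergodic theorem, the empirical distribution of the vectors $\{W(s+s_j)\}_{j\le n}$, with $s$ ranging over growing squares of $\mathbb{Z}^2$, converges almost surely to their common law. The copula at $s_1,\ldots,s_n$ can therefore be estimated consistently from the ranks of one realization.

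\subsection{Tail flexibility for different loadings}

Let $C_n^{\WW}$ be the copula of $\WW=\{W(s_1),\ldots,W(s_n)\}^{\TT}$ at distinct locations. Its upper stable tail dependence function is
$$
\ell_U(\xx)=\lim_{q\to0}\{1-C_n^{\WW}(1-qx_1,\ldots,1-qx_n)\}/q,\qquad\xx\in(0,\infty)^n .
$$
The lower one, $\ell_L$, is defined in the same way from $-\WW$. These functions determine the limiting extreme-value copulas. For two locations at lag $h$, the tail dependence coefficients are $\lambda_U(h)=2-\ell_U(1,1)$ and $\lambda_L(h)=2-\ell_L(1,1)$.

\begin{prop}\label{prop-tail}\rm
Let $M_U$ and $M_L$ be stationary isotropic max-stable fields on the plane, each either continuous in probability or independent at distinct locations. Let $X$ be a stationary isotropic field with $U(0,1)$ margins that is continuous in probability. Fix $n_0\ge1$, $D>0$ and $\epsilon>0$. Then there are an admissible loading $v$ and a range $r$ such that model (\ref{model}) has the following properties.
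\begin{enumerate}
\item[(a)] For every $n$ and all distinct $s_1,\ldots,s_n\in\mathbb{R}^2$, the functions $\ell_U$ and $\ell_L$ exist and equal the stable tail dependence functions of $M_U$ and $M_L$ at these locations.
\item[(b)] For $n\le n_0$ locations in a disc of radius $D$, the copula $C_n^{\WW}$ is uniformly within $\epsilon$ of the copula of $X$ at these locations.
\end{enumerate}
\end{prop}

Part (a) is exact, and one model serves for all numbers of locations and all distances. For instance, the upper limit may be a Brown--Resnick process with variogram $|h|^{\alpha}$, $0<\alpha\le2$ (Kabluchko et al., 2009), while the lower tail is asymptotically independent and the central part is close to (\ref{khg}). The limits need not be ergodic, even when $W$ is mixing. We now give two loadings in closed form, writing $x_+=\max(x,0)$. Both are zero when $m\ge1$.

\medskip
\emph{Example 1:} Let $\theta_1,\theta_2>0$. For $m<1$, take $v=4\theta_1^{-1}\log(1/m)$ if $\sigma=1$, and $v=-4\theta_2^{-1}\log(1/m)$ if $\sigma=-1$. This loading is admissible because $|\nabla\log m|\le1$. With $p=\pr(m<1)$,
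$$
\pr\{V(s)>x\}=\tfrac{2p}{3}e^{-\theta_1x},\qquad\pr\{V(s)<-x\}=\tfrac{p}{3}e^{-\theta_2x},\qquad x\ge0,
$$
so this is an ergodic counterpart of the exponential factor model. Put $f(z)=\pi^{-1}(1+|z|^2)^{-2}$. If $\rho(h)<1$, then
\begin{equation}\label{lambda}
\lambda_U(h)=2\int_{\mathbb{R}^2}f(z)\,\Phi\left\{-\frac{\gamma}{2}-\frac1\gamma\log\frac{f(z)}{f(z+h/r)}\right\}\d z,\qquad\gamma=\theta_1[2\{1-\rho(h)\}]^{1/2},
\end{equation}
where $\Phi$ is the standard normal distribution function. The same formula with $\theta_2$ gives $\lambda_L(h)$. Both coefficients tend to zero as $|h|\to\infty$. As $r\to\infty$, (\ref{lambda}) tends to $2\Phi(-\gamma/2)$, which is the coefficient found by Krupskii et al. (2018).

\medskip
\emph{Example 2:} Let $f_{1}$ and $f_{-1}$ be radial Lipschitz probability densities that vanish outside the unit disc. If $m<1$ and $(x,y)$ is the shortest vector, take
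$$
v=\sigma\{m^{-1}-1+(|y|^{-4}-64)_+\,f_\sigma(x/y)\},
$$
where the last term is zero if $y=0$. Then $\lambda_U(h)=\int\min\{f_1(z),f_1(z+h/r)\}\,\d z$, and $\lambda_L(h)$ is obtained from $f_{-1}$. This model is tail dependent at short distances and tail independent for $|h|\ge2r$.

\section{Likelihood Evaluation and Interpolation}\label{sec-lik}

\subsection{The likelihood as a six-dimensional integral}

Let $\xi=(\tau,\varphi,\alpha,\beta,\zeta_1,\zeta_2)$ range over $\Xi=[0,\infty)\times[0,\pi/2]\times[0,2\pi]^2\times[0,1]^2$. Put $\varrho=2e^{-\tau}$ and
$$
g(\xi)=\begin{pmatrix}e^{\ii\alpha}\cos\varphi&-e^{-\ii\beta}\sin\varphi\\ e^{\ii\beta}\sin\varphi&e^{-\ii\alpha}\cos\varphi\end{pmatrix}
\begin{pmatrix}\varrho&0\\0&1/\varrho\end{pmatrix}
\begin{pmatrix}1&\zeta_1+\ii\zeta_2\\0&1\end{pmatrix},
\qquad
\omega(\xi)=\frac{(2-\varrho)\sin2\varphi}{\sum_a(2-|a|)_+},
$$
where the sum is over the primitive vectors of $g(\xi)\mathbb{Z}[\ii]^2$. Let $\LL_l(\xi)$, $l=1,2,3$, be the three signed versions of this lattice. Write $\VV(\LL)$ for the vector with entries $v(H_{s_j/r}\LL)$. Let $\Ssigma$ be the correlation matrix of $Z$ at the locations, assumed nonsingular, and let $\phi_{\Ssigma}$ be the $N(0,\Ssigma)$ density. We show in the Appendix that $\WW$ has density
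\begin{equation}\label{dens}
f_n^{\WW}(\ww)=\frac{\sum_{l=1}^3\int_\Xi\phi_{\Ssigma}[\ww-\VV\{\LL_l(\xi)\}]\,\omega(\xi)e^{-4\tau}\,\d\xi}{3\int_\Xi\omega(\xi)e^{-4\tau}\,\d\xi}.
\end{equation}
The copula density is $f_n^{\WW}(\ww)/\prod_jf_1^{\WW}(w_j)$, evaluated at the marginal quantiles $w_j=(F_1^{\WW})^{-1}(u_j)$.

A joint density can be exponentially small in $n$, so it is the relative error of a quadrature rule that matters.

\begin{prop}\label{prop-lik}\rm
Let $v$ be admissible. There is an integer $K$, depending only on $C_0$ and $b$, with the following property. For an integer $B\ge2$, restrict both integrals in (\ref{dens}) to $\tau\le B^K$ and apply the midpoint rule with $B^{3K}$ points on each axis. The result $\widehat f_n$ is a mixture of $3B^{18K}$ translates of $\phi_{\Ssigma}$, and
$$
\left|\widehat f_n(\ww)/f_n^{\WW}(\ww)-1\right|\le1/B
$$
whenever $n$, $\max_j|s_j|/r$, $\max_j|w_j|$ and $\|\Ssigma^{-1}\|$ are all at most $B$.
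\end{prop}

The bound holds for all such data, whether or not they come from the model. One set of nodes and weights serves for all these locations and correlation matrices, and for all loadings with the same $C_0$ and $b$. After one Cholesky factorization, each node costs $O(n^2)$ arithmetic operations and $n$ evaluations of $v$.

In Examples 1 and 2, evaluating $v$ amounts to finding a shortest vector. If $\varrho<1/(1+B)$, it is the first column of $H_{s_j/r}g(\xi)$, by (\ref{unique}). Otherwise that matrix and its inverse have norm $O(B^2)$, and a direct search has polynomial cost. In these examples the whole computation thus takes polynomially many real operations, counting elementary functions as single operations.

\emph{Remark 2}. The conditions on $B$ are mild. By (\ref{adm}) and (\ref{mtail}) below, $|w_j|$ is bounded by a power of $1/\min(u_j,1-u_j)$. For a Mat\'ern correlation, $\|\Ssigma^{-1}\|$ is bounded by a polynomial in the inverse of the smallest distance between locations (Wendland, 2005, Ch.~12).

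For interpolation at a new location $s_0$, the conditional density of $W(s_0)$ is $f_{n+1}^{\WW}(w_0,\ww)/f_n^{\WW}(\ww)$. Replacing both terms by their approximations gives a finite mixture of Gaussian kriging densities. Its relative error is at most $4/B$ if the conditions of Proposition \ref{prop-lik} hold for the $n+1$ locations and values.

\subsection{Strong mixing is not possible}

A stationary field on $\mathbb{Z}^2$ that is strongly mixing in the sense of Rosenblatt satisfies, in particular,
\begin{equation}\label{alpha}
\sup|\pr(A\cap A')-\pr(A)\pr(A')|\to0,\qquad R\to\infty,
\end{equation}
where $A$ is determined by $W(0)$ and $A'$ by $\{W(s):|s|>R\}$. The next result concerns general Gaussian location mixtures, and not only (\ref{model}).

\begin{prop}\label{prop-conv}\rm
Let $W=Z+V$ on $\mathbb{Z}^2$, where $Z$ and $V$ are independent and stationary. Assume that $\EE|V(0)|^{a}<\infty$ for some $a>0$, and that $Z$ is standard Gaussian with $\sum_h\rho(h)^2<\infty$ and a spectral density bounded away from zero. Suppose that, for squares of $n\to\infty$ sites, there are mixtures $\widehat f_n$ of $e^{o(n)}$ translates of $\phi_{\Ssigma}$ such that
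$$
\pr\{1/2\le\widehat f_n(\WW)/f_n^{\WW}(\WW)\le2\}\to1 .
$$
Then, for every $R$, $V(0)$ is almost surely a function of $\{W(s):|s|>R\}$. If (\ref{alpha}) also holds, then $V$ is a deterministic constant and $W$ is Gaussian.
\end{prop}

For such $Z$, model (\ref{model}) satisfies these assumptions, by Proposition \ref{prop-lik} with $B$ a large power of $n$. Thus a bounded window far away says almost nothing about $V(0)$, while the whole distant field determines it. Proposition \ref{prop-conv} shows that this is unavoidable for location mixtures whose likelihood is computed by a quadrature rule of subexponential size.

\section{Discussion}\label{sec-disc}

The lack of ergodicity in (\ref{khg}) is caused by the constant loading, and not by the presence of a finite-dimensional common factor. With a lattice as the factor, the class of Gaussian location mixtures contains mixing fields with essentially arbitrary stationary isotropic tail limits, and their likelihood remains an integral of fixed dimension.

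These results establish what is possible, and we have not tested the models on data. The exponent in Proposition \ref{prop-lik} is large and has not been optimized. For general targets, the loading in Proposition \ref{prop-tail} is not in closed form, the cost is counted in evaluations of that loading, and the convergence to the tail limit may be very slow. The peaks of $V$ also form a rigid arithmetic pattern. The model is therefore most plausible when each realization contains only a few extreme events.

Three questions remain open: the asymptotic behavior of the maximum likelihood estimator from a single realization, the extension to space and time, and the smallest dimension of a smooth factor for which an isotropic field can be mixing.

\section*{Appendix}

\subsection*{Storm coordinates}

Let $a=(x,y)$ be a primitive vector with $y\ne0$. Choose $a'=(x',y')\in\Lambda$ with $xy'-x'y=1$. It is unique modulo $\mathbb{Z}[\ii]a$, so $t=y'/y$ is well defined in $\mathbb{C}/\mathbb{Z}[\ii]$. Since $a'=ta-(1/y,0)$, the triple $(x,y,t)$ determines $\Lambda$.

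Left multiplication of the matrix $(a,a')$ by an element of $G$ preserves $\d x\,\d y$ and translates $t$ by a function of $(x,y)$. Hence $\d x\,\d y\,\d t$ is Haar measure on $G$. The group $\mathrm{SL}_2(\mathbb{Z}[\ii])$ is transitive on the primitive vectors of $\mathbb{Z}[\ii]^2$, and the stabilizer of $(1,0)$ translates $t$ by $\mathbb{Z}[\ii]$. Unfolding the sum therefore gives Siegel's formula: for measurable $F\ge0$,
\begin{equation}\label{siegel}
\EE\sum_{a\ \mathrm{primitive}}F(x,y,t)=\mathrm{const}\times\int_{\mathbb{C}^2}\int_{\mathbb{C}/\mathbb{Z}[\ii]}F(x,y,t)\,\d t\,\d x\,\d y .
\end{equation}
Given $\Lambda$, the three choices of $\Lambda^-$ are equally likely, so each primitive vector has sign $+1$ with probability $2/3$.

We call a primitive vector, up to units, a \emph{storm}. Its center is $c=x/y$ and its strength is $T=|y|^{-4}$. Then
\begin{equation}\label{length}
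|H_sa|^{-4}=T/(1+|s-c|^2)^2 .
\end{equation}
We also give each storm a mark and a frame. Let $o=\bar y/y$, and represent $t$ in $(-1/2,1/2)^2$, ignoring null sets. Replacing $a$ by $\ii a$ changes $(o,t)$ to $(-o,-t)$, so we may take $\mathrm{Re}\,t>0$. The mark is $U=(U_1,U_2)=(2\,\mathrm{Re}\,t,\,2|\mathrm{Im}\,t|)\in(0,1)^2$. The frame is the orthogonal map $O$ given by $O(z)=z/o$ if $\mathrm{Im}\,t>0$, and by $O(z)=\overline{z/o}$ otherwise. The mark is a Lipschitz function of $t$, and the frame jumps only when $U$ is on the boundary of the square.

The shear $H_s$ replaces $c$ by $c-s$ and leaves $T$, $O$, $U$ and the sign unchanged. The matrix $\mathrm{diag}(e^{\ii\alpha},e^{-\ii\alpha})$ multiplies $c$ and $o$ by $e^{2\ii\alpha}$, and conjugation conjugates $c$, $o$ and $t$. It follows that $O(-c)$, $T$, $U$ and the sign are invariant under these last two operations.

Since $\d x\,\d y=|y|^2\,\d c\,\d y$, formula (\ref{siegel}) shows that the storms of sign $\pm1$ have intensity
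\begin{equation}\label{intensity}
\kappa_\pm\,\d c\;T^{-2}\d T\;\d O\;\d U,\qquad\kappa_+=2\kappa_->0,
\end{equation}
where $\d O$ is the uniform law on the orthogonal group. With (\ref{unique}) and (\ref{length}), this gives
\begin{equation}\label{mtail}
\pr(m^{-4}>w,\ \sigma=\pm1)=\pi\kappa_\pm/w,\qquad w\ge1 .
\end{equation}

\subsection*{Proof of Proposition \ref{prop-mix}}

The field $V$ is continuous because $v$ is. It is stationary because $H_{s+h}=H_sH_h$ and the law of $\LL$ is $G$-invariant. For $k=\mathrm{diag}(e^{\ii\alpha},e^{-\ii\alpha})$ we have $H_{e^{2\ii\alpha}s}\,k=kH_s$, so $v(H_{e^{2\ii\alpha}s}k\LL)=v(H_s\LL)$. This proves invariance under rotations. Conjugation maps $H_s$ to $H_{\bar s}$, and it preserves the law of $\LL$ by uniqueness of the invariant measure. This proves invariance under reflections.

The Howe--Moore theorem states that if a connected simple Lie group with finite center acts ergodically and preserves a probability measure, then $\pr(A\cap gA')\to\pr(A)\pr(A')$ as $g$ leaves all compact sets. The action of $G$ on $\XX$ is transitive, hence ergodic, and $\|H_h\|\to\infty$ as $|h|\to\infty$. So $V$ is mixing. A stationary Gaussian field with $\rho(h)\to0$ is mixing. The pair $(Z,V)$ is then mixing by independence, and so is its sum. \hfill$\Box$

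\subsection*{Proof of Proposition \ref{prop-tail}}

The loading will be $v=Av_0+v_1$, where $A$ is a constant, $v_0$ controls the central part and $v_1$ controls the tails.

\medskip
\emph{Step 1: the central part.} Fix $\delta>0$. Since $X$ is continuous in probability, it has a jointly measurable version $X(s;\eta)$ with $\eta$ uniform on $(0,1)$. Almost every lattice has a unique shortest storm. Let $c,O,U$ be its coordinates, and let $\eta_k$ be the fractional part of $kU_1$.

By (\ref{intensity}), $(c,O,U_1)$ has a density. The density of $(c,O,\eta_k)$ is its average over $k$ equally spaced values of $U_1$, and this converges in $L^1$ to its integral over $U_1$. So we can fix $k$ such that $(c,O,\eta_k)$ is within $\delta/2$ in total variation of $(c,O,\eta)$, with $\eta$ uniform and independent of $(c,O)$.

Next choose $r$ so large that, with probability at least $1-\delta/2$, the same storm is shortest in $H_{s/r}\LL$ for all $|s|\le D$. Define $\tilde v(\LL)=X\{rO(-c);\eta_k\}$. On that event,
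$$
\tilde v(H_{s/r}\LL)=X\{O(s-rc);\eta_k\},\qquad|s|\le D .
$$
The map $s\mapsto O(s-rc)$ is an isometry. Hence, for any locations in this disc, the vector $\{\tilde v(H_{s_j/r}\LL)\}_j$ is within $\delta$ of $\{X(s_j)\}_j$ in total variation.

The function $\tilde v$ is bounded and has the invariances required of a loading. Approximate it in $L^1(\XX)$ by a smooth function with compact support, and average over the compact group generated by these invariances. This gives a smooth invariant $v_0$ with compact support and $\pr(|v_0-\tilde v|>\delta)<\delta$. Choose $A$ with $\pr\{|Z(0)|>A\delta\}<\delta$. Choose $M\ge2$ so that $\pr(m^{-1}\ge M)<\delta$ and $m^{-1}<M$ on the support of $v_0$.

The function $v_1$ constructed below vanishes when $m^{-1}\le M$. By stationarity, $\WW/A$ can then be coupled with $\{X(s_j)\}_j$ so that all coordinates agree to within $2\delta$, except with probability $(3n+1)\delta$. In particular, the marginal distribution function of $W/A$ is within $6\delta$ of the uniform one. The two copulas thus differ by $O(n_0\delta)$, which gives (b) for small $\delta$.

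From now on we measure distance in units of $r$. This only rescales $M_U$ and $M_L$.

\medskip
\emph{Step 2: approximation by moving maxima.} For a probability density $f$ on the plane, put
$$
\ell_f(\xx)=\iint\max_jx_jf\{O(s_j-c)\}\,\d c\,\d O .
$$
Then $\ell_f\le\sum_jx_j$ and $|\ell_f-\ell_{f'}|\le\|f-f'\|_1\sum_jx_j$. For a law $P$ on densities, let $\ell_P=\int\ell_f\,P(\d f)$. Let $\ell$ be the stable tail dependence function of $M_U$. We claim that there are laws $P_1,P_2,\ldots$, each supported on finitely many Lipschitz densities with compact support, such that $\ell_{P_R}\to\ell$ for all locations and all $\xx$.

In the independent case, take a single density whose support shrinks to a point. Otherwise, the representation of de Haan (1984) provides a jointly measurable field $Y\ge0$ with $\EE Y(s)=1$ and $\ell(\xx)=\EE\max_jx_jY(s_j)$. Let $Y_R$ be $Y$ multiplied by the indicator of $\{|s|\le R\}$. Consider the random density $f=Y_R/\int Y_R$, under the law reweighted by $\int Y_R/(\pi R^2)$. Its mean value of $\ell_f$ is
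$$
\frac1{\pi R^2}\iint\EE\max_jx_jY_R\{O(s_j-c)\}\,\d c\,\d O=\ell(\xx)+O(1/R),
$$
because the integrand equals $\ell(\xx)$ whenever all $|s_j-c|\le R$, by stationarity and isotropy. The densities form a bounded separable subset of $L^1$, in which the Lipschitz densities with compact support are dense. So $f$ can be approximated to within $1/R$ in mean $L^1$ distance by a random density taking finitely many such values. This proves the claim.

We now pass through the sequence $P_R$ slowly. There are laws $Q_l$, defined for all large integers $l$, such that:
\begin{enumerate}
\item[(i)] $Q_l$ is a mixture of $P_{R(l)}$ and $P_{R(l)+1}$, where $R(l)\to\infty$;
\item[(ii)] $Q_l$ is supported on at most $l$ densities, each bounded by $l$, with Lipschitz constant at most $l$, and vanishing for $|z|\ge l$;
\item[(iii)] $\sum_f|Q_{l+1}(f)-Q_l(f)|\le2/(l\log l)$.
\end{enumerate}
Indeed, stay at $P_R$ until (ii) allows the use of $P_{R+1}$, and then transfer mass in steps of at most $1/(l\log l)$. Each transfer ends because $\sum1/(l\log l)=\infty$. By (i), $\ell_{Q_l}\to\ell$. Construct a second such sequence from $M_L$, to be used for storms of negative sign.

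\medskip
\emph{Step 3: the tail loading.} Fix $l_0$ so large that the laws $Q_l$ are defined for $l\ge l_0$, and so that, by (\ref{length}),
\begin{equation}\label{deep}
l\ge l_0,\quad2^l\le T\le2^{l+1},\quad|s-c|\le l\quad\Longrightarrow\quad|H_sa|^{-1}\ge T^{1/8}\ge2M .
\end{equation}
For $2^l\le T<2^{l+1}$ with $l\ge l_0$, cut the square of marks into vertical strips of widths $Q_l(f)$, using the sequence that belongs to the sign $\sigma$. Let $f_{\sigma,T,U}$ be the density whose strip contains $U$. Let $d(U)$ be the distance from $U$ to the boundary of that strip, and put
$$
\chi=\min\{1,\ T-2^l,\ 2^{l+1}-T,\ 2^ld(U)\}.
$$
Put $\chi=0$ if $T<2^{l_0}$. When $m<1$, use the coordinates of the shortest storm to define
$$
v_1=\sigma\left[(m^{-1}-M)_++T\chi\,f_{\sigma,T,U}\{O(-c)\}\right],
$$
where the second term is zero if $y=0$. When $m\ge1$, put $v_1=0$.

This function has the required invariances. The sign $\sigma$ is locally constant on $\{m<1\}$, and $\chi$ vanishes wherever the frame or the chosen density jumps. On the closed support of the second term, (\ref{length}) and (\ref{deep}) give
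$$
T^{1/8}\le m^{-1}\le T^{1/4},\qquad T^{1/8}/2\le|v_1|\le2T^2 .
$$
There we may choose $a'$ with $|a'|\le m^{-1}+m$. The quantities $c,T,o,t$ are polynomials in the entries of $a,a'$ and their conjugates, divided by powers of $y$ and $\bar y$. Together with (ii), this shows that $v_1$ is locally Lipschitz and that $|\nabla v_1|$ is at most a constant times a fixed power of $T$. Both bounds in (\ref{adm}) follow on this set. Off it, $|v_1|\le m^{-1}$ and $|\nabla v_1|\le M+|v_1|$. Hence $v=Av_0+v_1$ is admissible.

\medskip
\emph{Step 4: the tail limits.} Let $S_\pm(s)$ be the sum of $T\chi f_{\pm1,T,U}\{O(s-c)\}$ over all storms of sign $\pm1$. By (\ref{unique}) and (\ref{deep}), at most one storm contributes to $S_+(s)+S_-(s)$, and it is the shortest one in $H_s\LL$. Thus $W=S_+-S_-+\Delta$, where $\pr\{|\Delta(s)|>w\}=O(w^{-4})$ by (\ref{mtail}).

Fix the locations and $\xx$, and let $w\to\infty$. A storm that makes $x_jS_+(s_j)>w$ has large strength. By (\ref{deep}) and the bound $\|H_h\|\le1+|h|$, its vector in $H_{s_1}\LL$ is shorter than $1$. So for large $w$ there is at most one such storm, over all $j$. The probability that one exists is then the expected number, and (\ref{intensity}) gives
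\begin{equation}\label{exact}
\pr\{\max_jx_jS_+(s_j)>w\}=\kappa_+\int\mathbf{1}\left[T\chi\max_jx_jf_{1,T,U}\{O(s_j-c)\}>w\right]\d c\,\d O\,\d U\,\frac{\d T}{T^2}.
\end{equation}

Let $J=\lfloor\log_2w\rfloor$, and call $[2^l,2^{l+1})$ the $l$th block of strengths. By (ii), the blocks $l<2J/3$ contribute nothing for large $w$. In block $l$, the relevant centers have area at most $n\pi l^2$, so the blocks $l>2J$ contribute $O(J^2w^{-2})$. The part of block $l$ where $\chi<1$ has measure $O(l4^{-l})$ under $T^{-2}\d T\,\d U$. Replacing $\chi$ by $1$ in the remaining blocks therefore costs $O(J^3w^{-4/3})$.

After this replacement, integration over $U$ in block $l$ is integration over $f\sim Q_l$. For each fixed $f$,
\begin{equation}\label{onef}
\int_0^\infty\!\!\iint\mathbf{1}\left[T\max_jx_jf\{O(s_j-c)\}>w\right]\d c\,\d O\,\frac{\d T}{T^2}=\frac{\ell_f(\xx)}{w}\le\frac{\sum_jx_j}{w}.
\end{equation}
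By (iii), replacing every $Q_l$ with $2J/3\le l\le2J$ by $Q_J$ changes the integral by at most
$$
\frac{\sum_jx_j}{w}\sum_f\max_l|Q_l(f)-Q_J(f)|\le\frac{\sum_jx_j}{w}\sum_{2J/3\le l\le2J}\frac2{l\log l}=o(1/w).
$$
With $Q_J$ in place, (ii) allows us to restore the range $0<T<\infty$ at a cost of $O(J^2w^{-2})$. By (\ref{onef}), the probability in (\ref{exact}) is $\{\kappa_+\ell_{Q_J}(\xx)+o(1)\}/w$.

The term $\Delta$ has tails $o(1/w)$, and $S_-(s)=0$ whenever $S_+(s)>0$. Comparing the thresholds $(1\pm\delta')w$ and letting $\delta'\to0$, we obtain
$$
w\,\pr\{\max_jx_jW(s_j)>w\}\to\kappa_+\ell(\xx).
$$
The case $n=1$ gives $1-F_1^{\WW}(w)\sim\kappa_+/w$. Since $\ell$ is continuous and homogeneous, it follows that $\ell_U=\ell$. The same argument for $-W$ and $S_-$ gives the lower tail. \hfill$\Box$

\subsection*{Calculations for Examples 1 and 2}

Take $r=1$. In Example 1, the margins of $V$ follow from (\ref{mtail}). If all $y_j$ are large, at most one storm can make $e^{\theta_1V(s_j)}>y_j$ for some $j$, as in Step 4. By (\ref{length}) and (\ref{intensity}), this event has probability $\pi\kappa_+\int\max_j\{f(s_j-c)/y_j\}\,\d c$.

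Now condition on $Z$, take $y_j=we^{-\theta_1Z(s_j)}/x_j$ and let $w\to\infty$. Dominated convergence applies because $\pr\{e^{\theta_1V(s)}>y\}\le1/y$ for all $y>0$. After normalizing by the case $n=1$, we get
$$
\ell_U(\xx)=\EE\int\max_jx_jf(s_j-c)\,e^{\theta_1Z(s_j)-\theta_1^2/2}\,\d c .
$$
Thus $\lambda_U(h)$ is the same expression with the minimum of two terms and $x_1=x_2=1$. Under the law reweighted by $e^{\theta_1Z(s_1)-\theta_1^2/2}$, the variable $\theta_1\{Z(s_2)-Z(s_1)\}$ is $N(-\gamma^2/2,\gamma^2)$. This and symmetry give (\ref{lambda}). Bounding the minimum by the geometric mean gives $\lambda_U(h)\le\int\{f(z)f(z+h)\}^{1/2}\d z\to0$.

In Example 2, we have $16\le T/4\le m^{-4}\le T$ on the support of the last term, so admissibility follows as in Step 3. Step 4 applies with one fixed density and with $(T-64)_+$ in place of $T\chi$. It gives $\ell_U=\ell_{f_1}$ and $\ell_L=\ell_{f_{-1}}$.

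\subsection*{Proof of Proposition \ref{prop-lik}}

We first derive (\ref{dens}). Since $m\le2^{1/2}$, the weights $(2-|a|)_+/\sum_{a''}(2-|a''|)_+$ are well defined, and they sum to one over the primitive vectors $a$. Insert them in $f_n^{\WW}(\ww)=\EE\,\phi_{\Ssigma}\{\ww-\VV(\LL)\}$, average over the three choices of $\Lambda^-$ and apply (\ref{siegel}). Write $a$ as the first column of $g(\xi)$. Then $\d x\,\d y$ is proportional to $e^{-4\tau}\sin2\varphi\,\d\tau\,\d\varphi\,\d\alpha\,\d\beta$, and $\zeta_1+\ii\zeta_2$ differs from $t$ by a function of $a$. This gives (\ref{dens}).

If $\varrho\le1/2$, the denominator of $\omega$ equals $4(2-\varrho)$, by (\ref{unique}). If $\varrho\ge1/2$, then $g(\xi)$ lies in a compact set and only finitely many vectors contribute. So the denominator is Lipschitz and lies between two positive constants. It follows that $\omega$ is bounded and Lipschitz. Moreover, its integral over any cube in $\Xi$ of side $\eta\le1$ is at least a constant times $\eta^8$.

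Below, $C,K_0,K_1,K_2$ depend only on $C_0$ and $b$. On each of the three copies of $\Xi$, define
$$
R=\{(\ww-\VV)^{\TT}\Ssigma^{-1}(\ww-\VV)\}^{1/2},\qquad I=\exp(-R^2/2-4\tau),
$$
and let $I_*$ be the supremum of $I$ over all three. Up to a factor that does not depend on $\xi$, the integrand in the numerator of (\ref{dens}) is $I\omega$.

\medskip
\emph{A lower bound on $I_*$.} At $\tau=0$, the matrices $H_{s_j/r}g(\xi)$ have inverses of norm at most $CB$. So $m^{-1}\le CB$ for the corresponding lattices, and $|V_j|\le CB^b$ by (\ref{adm}). Hence $R\le R_0:=B^{K_0}$ there, and
\begin{equation}\label{Istar}
I_*\ge\exp(-R_0^2/2).
\end{equation}

\emph{A bound on the gradient.} For each of the six coordinates, direct differentiation gives $\|(\partial g)g^{-1}\|\le4$ throughout $\Xi$; for $\zeta_1$ and $\zeta_2$ the norm is $\varrho^2$. Conjugation by $H_{s_j/r}$ multiplies this by at most $(1+B)^2$. Since $\Ssigma$ has unit diagonal, $|w_j-V_j|\le R$, and so $|V_j|\le B+R$. The second bound in (\ref{adm}) now gives $|\nabla_\xi V_j|\le CB^2(B+R)^b$. Also $|\nabla_\xi R|\le B\max_j|\nabla_\xi V_j|$, because $n\|\Ssigma^{-1}\|\le B^2$. Therefore, almost everywhere,
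$$
|\nabla_\xi I|\le C(B+R)^{b+4}I .
$$
If $R\le2R_0$, the right side is at most $C(B+2R_0)^{b+4}I_*$. If $R>2R_0$, it is at most $CB^{b+4}e^{-R^2/4}\le CB^{b+4}I_*$, by (\ref{Istar}). As $I$ is locally Lipschitz and $\Xi$ is convex, both $I$ and $I\omega$ are Lipschitz with constant $B^{K_1}I_*$.

\medskip
\emph{The quadrature error.} The Lipschitz bound shows that $I\ge I_*/2$ on some cube in $\Xi$ of side $B^{-K_1}/10$. Hence
$$
\sum_{l=1}^3\int_\Xi I\omega\,\d\xi\ge B^{-K_2}I_* .
$$
The region $\tau>B^K$ contributes at most $C\exp(-4B^K)$, which is at most $C\exp(-B^K)I_*$ if $K\ge2K_0$. The remaining box has volume at most $CB^K$, and the cells of the midpoint rule have diameter at most $CB^{-2K}$. So the rule has error at most $CB^{K_1-K}I_*$.

For $K$ large enough, the numerator of (\ref{dens}) thus has relative error at most $1/(4B)$, for every $B\ge2$. The same argument with $R=0$ applies to the denominator. The ratio then has relative error at most $1/B$. \hfill$\Box$

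\subsection*{Proof of Proposition \ref{prop-conv}}

Write $f=f_n^{\WW}$ and $\widehat f_n=\sum_{k=1}^Np_k\phi_{\Ssigma}(\cdot-\mu_k)$, where $\log N=o(n)$. Let $E_n$ be the set on which $1/2\le\widehat f_n/f\le2$. The eigenvalues of $\Ssigma$ are at least some $c_0>0$, so the differential entropy $h_n$ of $N(0,\Ssigma)$ is at least $-Cn$. The mutual information between the field $V$ and $\WW$ is
$$
\mathcal{I}_n=\EE\{-\log f(\WW)-h_n\}.
$$
We first show that $\mathcal{I}_n=o(n)$.

Let $\psi=-\log\widehat f_n-h_n$. Then $\psi(\mu_k+z)\le\log(1/p_k)+(z^{\TT}\Ssigma^{-1}z-n)/2$. The quadratic form is chi-squared under $\phi_{\Ssigma}$, so $\int\widehat f_n\psi_+\le\log N+n^{1/2}$. The contribution of $E_n$ to $\mathcal{I}_n$ is therefore at most $\log2+2\log N+2n^{1/2}=o(n)$.

Off $E_n$, write $-\log f=\log(q/f)-\log q$, where $q$ is a product of standard Cauchy densities. The first term contributes at most $\EE\{q(\WW)/f(\WW)\}\le1$. By the moment assumption, $\log q(\WW)$ has $L^2$ norm $O(n)$. The Cauchy--Schwarz inequality then bounds the contribution of the complement of $E_n$ by $1+Cn\,\pr(\WW\notin E_n)^{1/2}=o(n)$.

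Now fix an integer $R$. Choose sites $s_1,\ldots,s_{n'}$ in the square at mutual distances greater than $R$, with $n'\ge n/(R+1)^2$. By the chain rule for mutual information, there is an index $j=j(n)$ such that the conditional mutual information between $V$ and $W(s_j)$, given $W(s_1),\ldots,W(s_{j-1})$, is at most $\mathcal{I}_n/n'\to0$.

Given $V$ and these earlier values, $W(s_j)$ is normal with variance in $[c_0,1]$ and mean $V(s_j)+\widehat Z$. Here $\widehat Z$ is the kriging predictor of $Z(s_j)$ from the earlier sites, and
$$
\EE\widehat Z^2\le c_0^{-1}\sum_{|h|>R}\rho(h)^2 .
$$
By Pinsker's inequality, the total variation distance between this normal law and the law of $W(s_j)$ given the earlier values alone tends to zero in probability. The median of the latter law therefore differs from $V(s_j)+\widehat Z$ by a term that tends to zero in probability.

Translate $s_j$ to the origin, let $n\to\infty$ and then let $R\to\infty$. This shows that $V(0)$ is a limit in probability of functions of values of $W$ at arbitrarily large distances, which proves the first assertion.

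If (\ref{alpha}) holds, it follows that $V(0)$ is independent of $W(0)$. But the conditional law of $W(0)$ given $V(0)$ is $N\{V(0),1\}$. Hence $V(0)$ is almost surely constant. \hfill$\Box$

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{2em}\setlength{\itemindent}{-2em}\setlength{\itemsep}{0pt}}
\item Castruccio, S., Huser, R. and Genton, M. G. (2016). High-order composite likelihood inference for max-stable distributions and processes. \emph{J. Comput. Graph. Statist.} 25, 1212--1229.
\item de Haan, L. (1984). A spectral representation for max-stable processes. \emph{Ann. Probab.} 12, 1194--1204.
\item Deheuvels, P. (1983). Point processes and multivariate extreme values. \emph{J. Multivariate Anal.} 13, 257--272.
\item Dell'Oro, L., Gaetan, C. and Opitz, T. (2026). Continuous mixtures of Gaussian processes as models for spatial extremes. arXiv:2602.09512.
\item Elstrodt, J., Grunewald, F. and Mennicke, J. (1998). \emph{Groups Acting on Hyperbolic Space}. Springer.
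\item Hazra, A., Huser, R. and Bolin, D. (2021). Realistic and fast modeling of spatial extremes over large geographical domains. arXiv:2112.10248.
\item Howe, R. E. and Moore, C. C. (1979). Asymptotic properties of unitary representations. \emph{J. Funct. Anal.} 32, 72--96.
\item Huser, R., Opitz, T. and Thibaud, E. (2017). Bridging asymptotic independence and dependence in spatial extremes using Gaussian scale mixtures. \emph{Spatial Statistics} 21, 166--186.
\item Huser, R., Opitz, T. and Wadsworth, J. (2024). Modeling of spatial extremes in environmental data science: time to move away from max-stable processes. arXiv:2401.17430.
\item Kabluchko, Z., Schlather, M. and de Haan, L. (2009). Stationary max-stable fields associated to negative definite functions. \emph{Ann. Probab.} 37, 2042--2065.
\item Kirsebom, M. and Mallahi-Karai, K. (2022). On an extreme value law for the unipotent flow on $\mathrm{SL}_2(\mathbb{R})/\mathrm{SL}_2(\mathbb{Z})$. arXiv:2209.07283.
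\item Kleinbock, D. Y. and Margulis, G. A. (1999). Logarithm laws for flows on homogeneous spaces. \emph{Invent. Math.} 138, 451--494.
\item Krupskii, P. and Huser, R. (2022). Modeling spatial tail dependence with Cauchy convolution processes. \emph{Electron. J. Statist.} 16, 6135--6174.
\item Krupskii, P., Huser, R. and Genton, M. G. (2018). Factor copula models for replicated spatial data. \emph{J. Amer. Statist. Assoc.} 113, 467--479. arXiv:1511.03000.
\item Marklof, J. and Pollicott, M. (2024). Extreme events for horocycle flows. arXiv:2408.01781.
\item Marklof, J., Str\"ombergsson, A. and Yu, S. (2025). Extreme events and impact statistics for unipotent actions on the space of lattices. arXiv:2510.11371.
\item Morris, S. A., Reich, B. J., Thibaud, E. and Cooley, D. (2017). A space-time skew-$t$ model for threshold exceedances. \emph{Biometrics} 73, 749--758.
\item Ornstein, D. S. and Weiss, B. (1987). Entropy and isomorphism theorems for actions of amenable groups. \emph{J. Analyse Math.} 48, 1--141.
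\item Siegel, C. L. (1945). A mean value theorem in geometry of numbers. \emph{Ann. of Math.} 46, 340--347.
\item Sullivan, D. (1982). Disjoint spheres, approximation by imaginary quadratic numbers, and the logarithm law for geodesics. \emph{Acta Math.} 149, 215--237.
\item Wendland, H. (2005). \emph{Scattered Data Approximation}. Cambridge University Press.
\end{list}}

\end{document}
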